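\documentclass[]{article}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin = 1in]{geometry}
\usepackage[colorlinks=true, linkcolor=purple, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}

\newcommand{\rk}{\mathrm{rk}}

\title{Monotone Fair and Efficient Allocations for Bivalued Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies rules for dividing indivisible goods among weighted agents with additive utilities who value each good at $1$ or $k>1$. Liu and Zhang (2026) showed that every such instance has a WEFX (weighted envy-free up to any good) and fractionally Pareto optimal (fPO) allocation. We ask whether these allocations can be chosen so that an extra good never hurts an agent, that is, without the Alabama paradox. We prove that a WEFX and Pareto optimal rule with this property, for any number of agents and any weights, exists if and only if $k$ is an integer or $k\le 3/2$. For these $k$ we give polynomial-time rules that are also fPO, consistent, population-monotone and weight-monotone. With WEQX (weighted equitability up to any good) in place of WEFX, such a rule exists if and only if $k$ is an integer. For every $k$, the same guarantees can be combined with weighted envy-freeness up to one good, and with EFX when the weights are equal.
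\end{abstract}

\section{Introduction}

Fair division asks how to share resources among agents with different preferences and, often, different entitlements. When the goods are indivisible, envy cannot always be avoided. The usual substitutes are envy-freeness up to one good (EF1) \cite{Budish11,Lipton04} and envy-freeness up to any good (EFX) \cite{Caragiannis19}, together with their weighted versions WEF1 \cite{Chakraborty21} and WEFX. Efficiency is measured by Pareto optimality (PO) or by its fractional version (fPO).

These requirements are compatible for \emph{bivalued} goods, each of which is worth either $1$ or $k$ to each agent. Amanatidis et al.~\cite{Amanatidis21} proved that EFX and PO allocations exist. Garg and Murhekar \cite{GargM21} and Bu et al.~\cite{Bu24} studied how to compute EFX and fPO allocations. Liu and Zhang \cite{LiuZ26} found that the algorithm of \cite{GargM21} may not halt. They gave polynomial-time algorithms that combine fPO with WEFX, and with weighted equitability up to any good (WEQX), for every $k$.

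When all goods are alike, dividing them among weighted agents is the apportionment problem, and both WEFX and WEQX single out Adams's method. The algorithms of \cite{LiuZ26} therefore extend an apportionment method to goods of two values. The classical test of such a method is whether it avoids the Alabama paradox, in which an extra seat makes some state worse off \cite{BalinskiY01}. In fair division this property is called \emph{resource-monotonicity}. Its companions are \emph{population-monotonicity} and \emph{weight-monotonicity}, and we call a rule \emph{monotone} if it has all three. Adams's method is monotone. Can its extension to two values be monotone too?

Earlier work lies on either side of this question. For general additive utilities, Chakraborty et al.~\cite{ChakrabortySS21} showed that the Adams picking sequence is WEF1, resource-monotone and population-monotone, while maximum Nash welfare has neither monotonicity property. A recent paper \cite{Mono26} shows that in this general setting no EF1 and PO rule has either property. For binary and matroid-rank valuations, Suksompong and Teh \cite{SuksompongT22,SuksompongT23} gave monotone PO rules, and WEFX and PO allocations exist for binary valuations \cite{NeohT25}. We know of no earlier resource-monotone EF1 and PO rule for two positive values and any number of agents, even with equal weights.

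We show that the answer depends on $k$, although the existence of the allocations does not. The negative half is proved in Appendix \ref{sec: counterexamples}. It uses five agents when $k<2$, and a number of agents that depends on $k$ when $k>2$.

\begin{theorem}\label{thm: counterexample}
Let $k>3/2$ be a non-integer. No rule for $\{1,k\}$-valued instances with arbitrary weights is WEFX, PO and resource-monotone.
\end{theorem}

For every other $k$ there is such a rule, and it has several further properties. One of them is \emph{consistency}: if some agents leave with their bundles, applying the rule again does not change the utilities of the rest. Below, $n$ and $m$ are the numbers of agents and goods.

\begin{theorem}\label{thm: WEFX}
Let $k>1$ be an integer, or let $1<k\le 3/2$. There is a WEFX, fPO, consistent and monotone rule for $\{1,k\}$-valued instances that runs in $O(nm(n+m))$ time.
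\end{theorem}

The obstruction in Theorem \ref{thm: counterexample} needs both unequal weights and the requirement ``up to any good''.

\begin{theorem}\label{thm: WEF1}
For every $k>1$, there is a WEF1, fPO, consistent and monotone rule for $\{1,k\}$-valued instances that runs in $O(nm(n+m))$ time. It is EFX whenever the weights are equal.
\end{theorem}

The WEFX and WEQX algorithms of \cite{LiuZ26} are nearly identical, but monotonicity separates the two notions.

\begin{theorem}\label{thm: WEQX}
If $k>1$ is an integer, there is a WEQX, fPO, consistent and monotone rule for $\{1,k\}$-valued instances that runs in $O(nm(n+m))$ time. If $k$ is not an integer, no rule is WEQX, PO and resource-monotone, even for equal weights.
\end{theorem}

When monotonicity is not required, Algorithm \ref{alg: integer} finds a WEFX and fPO allocation, or a WEQX and fPO allocation, for every $k>1$. Its running time of $O(nm(n+m))$ improves on the bound $O(\min\{k,m\}n^2m^2)$ in \cite{LiuZ26}.

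Our rules borrow several ideas. Choosing agents by priority and serving them along augmenting paths is the method of Yankee Swap and its bivalued version \cite{Cousins23}. Making the winner of a valuable good wait for the others comes from Match\&Freeze \cite{Amanatidis21,Bu24}. Kawase and Mahara \cite{KawaseM26} match goods to slots in bundles of fixed size, as our second rule does. The price levels $k$ and $k^2$ that certify fPO are those of \cite{GargM21,LiuZ26}.

\paragraph{Paper Structure.} Section \ref{sec: pre} gives the definitions. Section \ref{sec: WEFX} proves Theorems \ref{thm: WEFX} and \ref{thm: WEF1}, and Section \ref{sec: WEQX} proves Theorem \ref{thm: WEQX}. Section \ref{sec: conclusion} lists open questions. Appendix \ref{sec: counterexamples} proves Theorem \ref{thm: counterexample}.

\section{Preliminaries}\label{sec: pre}

Fix $k>1$. An instance has a set $N$ of $n$ agents, a set $M$ of $m$ goods, weights $w_i>0$, and additive utilities with $v_i(e)\in\{1,k\}$. We do not normalize the weights. Agents have distinct integer indices, which they keep when other agents arrive or leave. A good is \emph{large} for $i$ if $v_i(e)=k$, and \emph{small} for $i$ otherwise. For $S\subseteq N$, let $\Gamma(S)$ be the set of goods that are large for some agent in $S$. An \emph{allocation} $X=(X_i)_{i\in N}$ is a partition of $M$, and we write $u_i=v_i(X_i)$.

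\begin{definition}[WEFX, WEF1 and WEQX]
An allocation is \emph{WEFX} if $u_i/w_i\ge v_i(X_j\setminus\{e\})/w_j$ for all $i,j\in N$ and all $e\in X_j$. It is \emph{WEF1} if, for all $i,j$ with $X_j\ne\emptyset$, this holds for some $e\in X_j$. It is \emph{WEQX} if $u_i/w_i\ge v_j(X_j\setminus\{e\})/w_j$ for all $i,j\in N$ and all $e\in X_j$. WEFX with equal weights is called \emph{EFX}.
\end{definition}

\begin{definition}[PO and fPO]
An allocation is \emph{PO} if no allocation gives every agent at least as much utility and some agent more. It is \emph{fPO} if no fractional allocation does so.
\end{definition}

A \emph{rule} selects an allocation for each $\{1,k\}$-valued instance. It is WEFX, PO, and so on, if every allocation it selects is.

\begin{definition}[Monotonicity and Consistency]
A rule is
\begin{enumerate}
\item \emph{resource-monotone} if adding a good lowers no agent's utility;
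\item \emph{population-monotone} if adding an agent raises no original agent's utility;
\item \emph{weight-monotone} if raising an agent's weight does not lower her utility;
\item \emph{consistent} if, whenever it selects $X$ and $\emptyset\ne N'\subseteq N$, it gives each $i\in N'$ utility $v_i(X_i)$ in the instance with agents $N'$ and goods $\bigcup_{j\in N'}X_j$.
\end{enumerate}
It is \emph{monotone} if it has the first three properties.
\end{definition}

The following implication is standard.

\begin{observation}\label{obs: population}
A consistent and resource-monotone rule is population-monotone.
\end{observation}
\begin{proof}
Suppose a new agent receives the bundle $B$. By consistency, the original agents have the utilities they would get by dividing $M\setminus B$ among themselves. By resource-monotonicity, they get at least as much by dividing $M$.
\end{proof}

\paragraph{Fisher Market.} Given prices $p(e)>0$, the pair $(X,p)$ is an \emph{equilibrium} if every agent $i$ holds only goods that maximize $v_i(e)/p(e)$ over $M$. We use the First Welfare Theorem in the following form (see \cite{LiuZ26}).

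\begin{lemma}\label{lem: welfare}
If $(X,p)$ is an equilibrium, then $X$ is fPO.
\end{lemma}

\section{Monotone WEFX and fPO Rules}\label{sec: WEFX}

Our two rules first match large goods to agents greedily and then hand out the rest. We analyze the greedy step once, and then treat integer ratios and small ratios in turn.

\subsection{The Greedy Matching}

A vector $y\in\mathbb{Z}_{\ge0}^N$ is \emph{feasible} if there are disjoint sets $A_i\subseteq\Gamma(\{i\})$ with $|A_i|=y_i$. Write $y(S)=\sum_{i\in S}y_i$, and let $\chi_i$ be the $i$-th unit vector. Algorithm \ref{alg: greedy} reads a list of \emph{tickets}. The tickets of agent $i$ are named $(i,0),(i,1),\ldots$ in the order in which they appear.

\begin{algorithm}[ht]
\caption{Greedy Matching}\label{alg: greedy}
\begin{algorithmic}[1]
\REQUIRE A bivalued instance and a list of tickets.
\STATE $h\gets 0$.
\FOR{each ticket $(i,s)$ in the list}
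\STATE If $h+\chi_i$ is feasible, \emph{accept} the ticket and set $h\gets h+\chi_i$. Otherwise \emph{reject} it.
\ENDFOR
\RETURN $h$ and disjoint sets $A_i\subseteq\Gamma(\{i\})$ with $|A_i|=h_i$.
\end{algorithmic}
\end{algorithm}

An agent $i$ is \emph{saturated} if one of her tickets is rejected. Her first rejected ticket is then $(i,h_i)$, and all her later tickets are rejected too. We skip those tickets, so the list may be infinite. A \emph{completion} is an allocation $X$ with $A_i\subseteq X_i$ for all $i$, and $X_i=A_i$ for all unsaturated $i$.

\paragraph{The Properties of Algorithm \ref{alg: greedy}.}

\begin{lemma}\label{lem: greedy}
Every completion $X$ has the following properties.
\begin{enumerate}
\item If $i$ is saturated, every good that is large for $i$ lies in $A_j$ for an agent $j$ whose accepted tickets all precede $(i,h_i)$. In particular, $u_i=kh_i+|X_i\setminus A_i|$ for every agent $i$.
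\item $X$ is fPO.
\item For $N'\subseteq N$, run Algorithm \ref{alg: greedy} on the tickets of $N'$ and the goods $\bigcup_{j\in N'}X_j$. It accepts the same tickets of $N'$ as before.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i$ be saturated, and let $y$ count the tickets accepted before $(i,h_i)$. The vector $y$ is feasible and $y+\chi_i$ is not. By Hall's theorem, there is a set $S_i\ni i$ with $y(S_i)=|\Gamma(S_i)|$. Since $h\ge y$ is feasible, $h$ and $y$ agree on $S_i$, and
\begin{equation}\label{eq: tight}
\Gamma(S_i)=\bigcup_{j\in S_i}A_j .
\end{equation}
\begin{enumerate}
\item This follows from \eqref{eq: tight}, since no ticket of $S_i$ is accepted after $(i,h_i)$.
\item Let $P$ be the union of the sets $S_i$, so that $\Gamma(P)=\bigcup_{j\in P}A_j$. Price the goods in $\Gamma(P)$ at $k^2$ and the others at $k$. An agent in $P$ has value-to-price ratio at most $1/k$ for every good, and exactly $1/k$ for her own. An agent outside $P$ is unsaturated, so she holds only large goods of price $k$. Their ratio is $1$, the highest possible. Lemma \ref{lem: welfare} applies.
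\item We argue by induction along the list. An accepted ticket is accepted again because the sets $A_j$ with $j\in N'$ remain available. Consider a first rejected ticket $(i,h_i)$ with $i\in N'$. By \eqref{eq: tight}, the remaining goods that are large for agents in $S_i\cap N'$ number $h(S_i\cap N')$. These agents already have that many accepted tickets, so $(i,h_i)$ is rejected again. \qedhere
\end{enumerate}
\end{proof}

We next compare different runs. Let $\rk_M(x)$ be the maximum of $y(N)$ over feasible $y\le x$. Call $j$ \emph{blocked} at $(x,M)$ if $\rk_M(x+\chi_j)=\rk_M(x)$. The \emph{predecessor vector} of a ticket counts, for each agent, her earlier tickets, whether accepted or not. The matchable sets of tickets form a transversal matroid, so the algorithm accepts a largest matchable subset of each prefix of the list. Hence a ticket is rejected exactly when its owner is blocked at its predecessor vector. Write $t^+=\max\{t,0\}$.

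\begin{lemma}\label{lem: comparison}
Suppose $j$ is blocked at $(x',M')$, that $M\subseteq M'$, and that
$x_j-x'_j\ge\sum_{i\ne j}(x'_i-x_i)^+$. Then $j$ is blocked at $(x,M)$. In particular, an accepted ticket stays accepted if goods are added and its predecessor vector does not grow.
\end{lemma}
\begin{proof}
For any vector $x$ and set of goods, the deficiency form of Hall's theorem gives $\rk(x)=x(N)+\min_S\varphi(S)$, where $\varphi(S)=|\Gamma(S)|-x(S)$ is submodular. Thus $j$ is blocked exactly when she belongs to a minimizer of $\varphi$. Two operations preserve this.

The first replaces $x$ by $x-\chi_i+\chi_j$. It does not raise $\varphi$ on sets that contain $j$, and does not lower $\varphi$ on the other sets.

The second increases $x$ and deletes goods; here we use the lattice argument of Topkis \cite{Topkis78}. The new function $\tilde\varphi$ is such that $\tilde\varphi-\varphi$ is non-increasing in $S$. If $S$ minimizes $\varphi$ and $T$ minimizes $\tilde\varphi$, then
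\[ \tilde\varphi(S\cup T)-\tilde\varphi(T)\le\varphi(S\cup T)-\varphi(T)\le\varphi(S)-\varphi(S\cap T)\le0 . \]
So $S\cup T$ minimizes $\tilde\varphi$.

Starting from $x'$, apply the first operation $(x'_i-x_i)^+$ times for each $i\ne j$. The result is at most $x$, and the second operation finishes the proof.
\end{proof}

\paragraph{The Running Time of Algorithm \ref{alg: greedy}.} At most $m$ tickets are accepted and at most $n$ rejections are tested. Each test is a search for an augmenting path and takes $O(nm)$ time, for a total of $O(nm(n+m))$. The rules below call Algorithm \ref{alg: greedy} at most twice, and otherwise merge $O(m+n)$ tickets from $n$ sorted lists. The same bound therefore holds for them.

\subsection{The Rule for Integer Ratios}\label{sec: integer}

Algorithm \ref{alg: integer} has parameters $1\le\gamma\le\kappa\le k$. Each agent queues first for large goods. Once she can get no more of them, she queues for small goods, and each large good she holds counts as $\kappa$ small ones.

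Formally, agent $i$ has \emph{large tickets} $(i,s)$ for integers $s\ge0$, and \emph{small tickets} $[i,q]$ for reals $q\ge0$. Their \emph{keys} are $(\gamma s/w_i,\,0,\,i)$ and $(q/w_i,\,1,\,-i)$, compared lexicographically. The first coordinate of a key is its \emph{time}. Thus large tickets win ties against small ones, and the two kinds break their own ties in opposite orders. Note that $(i,s)$ always precedes $[i,\kappa s]$. We assume $m\ge1$.

\begin{algorithm}[ht]
\caption{The Two-Queue Rule with Parameters $(\gamma,\kappa)$}\label{alg: integer}
\begin{algorithmic}[1]
\REQUIRE A bivalued instance.
\STATE Run Algorithm \ref{alg: greedy} on all large tickets in key order. Let $a_i$ be the number accepted for $i$.
\STATE Call the tickets $(i,0),\ldots,(i,a_i-1)$ and $[i,\kappa a_i],[i,\kappa a_i+1],\ldots$ \emph{valid}.
\STATE Select the first $m$ valid tickets. Let $\theta$ be the last selected key, and let $l_i$ be the number of selected small tickets of $i$.
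\STATE Run Algorithm \ref{alg: greedy} on the large tickets with key at most $\theta$, obtaining $h$ and $A$.\label{line: second run}
\RETURN an allocation giving each agent $i$ the set $A_i$ and any $l_i$ of the unmatched goods.
\end{algorithmic}
\end{algorithm}

\paragraph{The Properties of Algorithm \ref{alg: integer}.} Saturation refers to the run in line \ref{line: second run}. That run accepts exactly the selected large tickets, so the last line is well defined. Let $t$ be the time of $\theta$, and put $U_i=\kappa h_i+l_i$.

\begin{lemma}\label{lem: thresholds}
The output is a completion, and hence fPO. Every agent $i$ satisfies:
\begin{enumerate}
\item $u_i=kh_i+l_i\ge U_i\ge w_it$;
\item if $i$ is unsaturated, then $\gamma h_i\ge w_it$;
\item if $h_i>0$, then $\gamma(h_i-1)\le w_it$, and if $l_i>0$, then $U_i-1\le w_it$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $l_i>0$, then $[i,\kappa a_i]$ is selected, and the rejected ticket $(i,a_i)$ precedes it. So $i$ is saturated, and the output is a completion.

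A saturated agent has $h_i=a_i$, and her first unselected valid ticket is $[i,U_i]$. For an unsaturated agent, $(i,h_i)$ comes after $\theta$. Together with Lemma \ref{lem: greedy}, these facts give properties 1 and 2. Property 3 says that selected tickets have time at most $t$.
\end{proof}

\begin{lemma}\label{lem: fairness}
Let $\gamma=1$. The output is WEF1. It is WEFX if $\kappa=k$. It is EFX if $\kappa=\lfloor k\rfloor$ and the weights are equal.
\end{lemma}
\begin{proof}
Fix $i\ne j$ with $X_j\ne\emptyset$. By Lemma \ref{lem: thresholds}, $(|X_j|-1)/w_j\le t$. If $i$ is unsaturated, then $u_i/w_i\ge kt$, so she is WEFX toward $j$. The same holds if no good in $X_j$ is large for $i$, because $u_i/w_i\ge t$.

In the remaining case, Lemma \ref{lem: greedy} shows that the goods of $X_j$ that are large for $i$ lie in $A_j$, and that $(j,h_j-1)$ precedes $(i,h_i)$. Therefore
\begin{equation}\label{eq: large}
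v_i(X_j)\le u_j\qquad\text{and}\qquad \frac{h_i}{w_i}\ge\frac{h_j-1}{w_j}.
\end{equation}
If $l_j=0$, then $u_i/w_i\ge k(h_j-1)/w_j$, and $i$ is WEFX toward $j$. Suppose $l_j>0$, and put $d=k-\kappa$. Lemma \ref{lem: thresholds} gives $U_i/w_i\ge(U_j-1)/w_j$. Combining this with \eqref{eq: large},
\[ \frac{u_i}{w_i}=\frac{U_i+dh_i}{w_i}\ge\frac{U_j-1+d(h_j-1)}{w_j}\ge\frac{v_i(X_j)-1-d}{w_j}. \]
For $d=0$ this is WEFX. In general $1+d\le k$, so removing a good that is large for $i$ gives WEF1.

Finally, let $\kappa=\lfloor k\rfloor$ and let the weights be equal. Then $U_j\le U_i+1$ and $h_j\le h_i+1$. If $h_j\le h_i$, then $u_j\le u_i+1$. If $h_j=h_i+1$, the tickets $(j,h_j-1)$ and $(i,h_i)$ have the same time, so $j<i$. The selected ticket $[j,U_j-1]$ precedes the unselected ticket $[i,U_i]$, although $i$ wins ties between small tickets. Hence $U_j-1<U_i$. Both sides are integers, so $U_j\le U_i$ and $u_j\le u_i+d$. In either case $v_i(X_j)-1\le u_i$.
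\end{proof}

\paragraph{Monotonicity and Consistency.}

\begin{lemma}\label{lem: integer monotone}
If $\kappa$ is an integer, Algorithm \ref{alg: integer} is consistent and monotone.
\end{lemma}
\begin{proof}
\emph{Consistency.} Restrict the instance to $N'$ and its bundles. By Lemma \ref{lem: greedy}, the large tickets of $N'$ up to $\theta$ are accepted or rejected as before. A saturated agent therefore keeps her value of $a_i$. An unsaturated agent still has no valid small ticket up to $\theta$, because all of them follow $(i,h_i)$. So $N'$ has the same valid tickets up to $\theta$. Their number is the number of remaining goods, and exactly these tickets are selected.

For monotonicity we need a formula for the utilities. Given any key $\theta$, let $\alpha_i$ be the number of large tickets of $i$ up to $\theta$. Let $\beta_i$ be the number of tickets $[i,q]$ up to $\theta$ with $q$ an integer. Since $\kappa$ is an integer, $i$ has $\min\{a_i,\alpha_i\}$ valid large tickets and $(\beta_i-\kappa a_i)^+$ valid small tickets up to $\theta$. They are worth
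\[ F_i(a_i,\theta)=k\min\{a_i,\alpha_i\}+(\beta_i-\kappa a_i)^+ , \]
and this equals $u_i$ when $\theta$ is the last selected key.

The function $F_i$ is non-decreasing in $\theta$ and in $w_i$. It is also non-decreasing in $a_i$. Indeed, raising $a_i$ by one lowers the second term by at most $\kappa\le k$, and only if $\beta_i>\kappa a_i$. In that case $\alpha_i>a_i$, so the first term rises by $k$. Raising $a_i$ by one also adds at most one valid ticket up to $\theta$. Below, primes refer to the modified instance.

\emph{Resource-monotonicity.} Add a good. Lemma \ref{lem: comparison} gives $a'\ge a$. Since $a(N)=|\Gamma(N)|$, we have $a'(N)\le a(N)+1$. So at most $m+1$ valid tickets now have key at most $\theta$, and all of them are selected. Hence $u'_i\ge F_i(a'_i,\theta)\ge u_i$ for every $i$.

\emph{Weight-monotonicity.} Raise $w_j$. The predecessor vectors of $j$'s large tickets do not grow, and those of the other large tickets do not shrink. By Lemma \ref{lem: comparison}, $a'_j\ge a_j$, and $a'_i\le a_i$ for $i\ne j$. If $\theta'\ge\theta$, the monotonicity of $F_j$ gives $u'_j\ge u_j$. If $\theta'<\theta$, then $u'_i\le u_i$ for all $i\ne j$. The new allocation is PO, so again $u'_j\ge u_j$.

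Population-monotonicity follows from Observation \ref{obs: population}.
\end{proof}

Taking $(\gamma,\kappa)=(1,\lfloor k\rfloor)$ in Lemmas \ref{lem: thresholds}--\ref{lem: integer monotone} proves Theorem \ref{thm: WEF1} and the integer case of Theorem \ref{thm: WEFX}.

\subsection{The Rule for Small Ratios}

Let $1<k\le3/2$ and $f=k-1$. Algorithm \ref{alg: small} fixes the bundle sizes by Adams's method and then decides who gets large goods. An agent whose bundle grows by one good will give up at most two large goods. She does not lose utility, because $2f\le1$.

For $0\le s<c$, define
\[ \tau(c,s)=\min\{c+s,\ 2c-2\}. \]
The minimum affects only $s=c-1$, the ticket that would make the whole bundle large. Since $c+s-1\le\tau(c,s)\le c+s$, we have, for integers $\Delta\ge0$,
\begin{equation}\label{eq: tau}
\tau(c+1,s)\ge\tau(c,s),\qquad\text{and}\qquad \tau(c+\Delta,s-2\Delta)\le\tau(c,s)\ \text{ if } s\ge2\Delta .
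\end{equation}

\begin{algorithm}[ht]
\caption{The Rule for $k\le3/2$}\label{alg: small}
\begin{algorithmic}[1]
\REQUIRE A bivalued instance.
\STATE Order the pairs $(s/w_i,\,i)$, for $i\in N$ and $s=0,1,\ldots$, lexicographically. Let $c_i$ be the number of pairs of $i$ among the first $m$.\label{line: Adams}
\STATE Give $i$ the tickets $(i,0),\ldots,(i,c_i-1)$, where $(i,s)$ has key $(\tau(c_i,s)/w_i,\,i,\,s)$.
\STATE Run Algorithm \ref{alg: greedy} on these tickets in key order, obtaining $h$ and $A$.
\RETURN an allocation giving each agent $i$ the set $A_i$ and any $c_i-h_i$ of the unmatched goods.
\end{algorithmic}
\end{algorithm}

\paragraph{The Properties of Algorithm \ref{alg: small}.} The output is a completion. By Lemma \ref{lem: greedy}, it is fPO and $u_i=c_i+fh_i$.

\begin{lemma}\label{lem: small fair}
The output of Algorithm \ref{alg: small} is WEFX.
\end{lemma}
\begin{proof}
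Fix $i\ne j$ with $c_j>0$. Line \ref{line: Adams} ensures that $c_i/w_i\ge(c_j-1)/w_j$. This gives WEFX toward $j$ if $i$ is unsaturated, since then $u_i=kc_i$. It also does so if no good in $X_j$ is large for $i$.

Otherwise, Lemma \ref{lem: greedy} gives $v_i(X_j)\le c_j+fh_j$ and $(c_i+h_i)/w_i\ge\tau(c_j,h_j-1)/w_j$. Hence
\[ \frac{u_i}{w_i}=\frac{(1-f)c_i+f(c_i+h_i)}{w_i}\ge\frac{(1-f)(c_j-1)+f\,\tau(c_j,h_j-1)}{w_j}. \]
The last numerator is $c_j+fh_j-1$ if $h_j<c_j$, and $k(c_j-1)$ if $h_j=c_j$. In both cases it is at least $v_i(X_j\setminus\{e\})$ for every $e\in X_j$.
\end{proof}

\begin{lemma}\label{lem: small monotone}
Algorithm \ref{alg: small} is consistent and monotone.
\end{lemma}
\begin{proof}
\emph{Consistency.} Restricting to $N'$ and its bundles preserves the sizes $c_i$ and hence the keys. Lemma \ref{lem: greedy} shows that it preserves each $h_i$.

\emph{Resource-monotonicity.} Adding a good raises a single size, say $c_i$, by one. By \eqref{eq: tau}, none of $i$'s old tickets moves earlier. Her new ticket has time $2c_i/w_i$. Every ticket of another agent $j$ has time at most $2(c_j-1)/w_j$, and the pair $((c_j-1)/w_j,\,j)$ precedes $(c_i/w_i,\,i)$ in line \ref{line: Adams}. So the new ticket comes last. Thus no ticket of $j\ne i$ gains a predecessor, and Lemma \ref{lem: comparison} gives $h'_j\ge h_j$.

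For $s\ge2$, \eqref{eq: tau} shows that the new ticket $(i,s-2)$ is no later than the old ticket $(i,s)$. Lemma \ref{lem: comparison} then gives $h'_i\ge h_i-2$. Hence $u'_i\ge u_i+1-2f\ge u_i$.

\emph{Weight-monotonicity.} Raise $w_j$. In line \ref{line: Adams}, the pairs of $j$ can only move earlier, and the other pairs keep their order. So $c'_j=c_j+\Delta$ and $c'_i=c_i-\Delta_i$ for $i\ne j$, where $\Delta_i\ge0$ and $\sum_{i\ne j}\Delta_i=\Delta$. It suffices to show $h'_j\ge h_j-2\Delta$, and we may assume $s=h_j-1\ge2\Delta$.

Let $x$ be the predecessor vector of the old ticket $(j,s)$, and let $x'$ be that of the new ticket $(j,s-2\Delta)$. Then $x_j-x'_j=2\Delta$. Suppose a new ticket $(i,q)$ with $i\ne j$ and $q\ge2\Delta_i$ precedes the new ticket $(j,s-2\Delta)$. Applying \eqref{eq: tau} to both agents shows that the old ticket $(i,q-2\Delta_i)$ precedes the old ticket $(j,s)$. Hence $x'_i\le x_i+2\Delta_i$. Agent $j$ is not blocked at $x$, so by Lemma \ref{lem: comparison} she is not blocked at $x'$. The new ticket $(j,s-2\Delta)$ is therefore accepted.

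Population-monotonicity follows from Observation \ref{obs: population}.
\end{proof}

Lemmas \ref{lem: small fair} and \ref{lem: small monotone} complete the proof of Theorem \ref{thm: WEFX}.

\section{Monotone WEQX and fPO Rules}\label{sec: WEQX}

For equitability we run Algorithm \ref{alg: integer} with $\gamma=\kappa=k$. The time of each valid ticket is then its owner's weighted utility just before she receives it.

\begin{lemma}\label{lem: WEQX}
For every $k>1$, Algorithm \ref{alg: integer} with $\gamma=\kappa=k$ returns a WEQX and fPO allocation.
\end{lemma}
\begin{proof}
By Lemma \ref{lem: thresholds}, the output is fPO and $u_i/w_i\ge t$ for all $i$. Let $e\in X_j$. If $l_j>0$, then $v_j(X_j\setminus\{e\})\le U_j-1\le w_jt$. If $l_j=0$, then $v_j(X_j\setminus\{e\})=k(h_j-1)\le w_jt$.
\end{proof}

\begin{lemma}\label{lem: WEQX negative}
If $k$ is not an integer, no rule is WEQX, PO and resource-monotone, even for equal weights.
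\end{lemma}
\begin{proof}
Let $K=\lfloor k\rfloor$. Take $K+2$ agents of equal weight and $(K+1)^2=K(K+2)+1$ goods that are small for everyone. Some agent $i$ receives at least $K+1$ of them. Add one good that is large only for $i$.

Her utility remains at least $K+1>k$, so she holds a small good. By PO she also holds the new good, since otherwise she could swap for it. WEQX now requires every other agent to have utility at least $k$, and hence at least $K+1$ goods. This takes $(K+1)^2+2$ goods in total, one more than there are.
\end{proof}

Lemmas \ref{lem: integer monotone}, \ref{lem: WEQX} and \ref{lem: WEQX negative} prove Theorem \ref{thm: WEQX}.

\section{Conclusion}\label{sec: conclusion}

We have determined when fair and efficient allocations of $\{1,k\}$-valued goods can be chosen monotonically.
\begin{enumerate}
\item \textbf{Envy-freeness.} A WEFX, PO and resource-monotone rule exists exactly when $k$ is an integer or $k\le3/2$. For WEF1, or for EFX with equal weights, one exists for every $k$.
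\item \textbf{Equitability.} A WEQX, PO and resource-monotone rule exists exactly when $k$ is an integer.
\end{enumerate}
In each positive case, the rule can also be made fPO, consistent, population-monotone, weight-monotone and polynomial-time.

\paragraph{Future Directions.} We do not know whether Theorem \ref{thm: counterexample} holds with population-monotonicity in place of resource-monotonicity. Our construction for $k>2$ uses very many agents, and it is open whether a number independent of $k$ suffices.

\appendix

\section{Counterexamples}\label{sec: counterexamples}

We prove Theorem \ref{thm: counterexample}. Suppose that some rule is WEFX, PO and resource-monotone. All allocations below are the ones it selects.

Both constructions include an agent $0$ of very large weight who values every good at $1$. Since she must not envy the others, she caps the sizes of their bundles. There are three kinds of goods. A \emph{plain} good is small for everyone. A \emph{common} good is large for everyone except agent $0$. A \emph{private} good is large for a single agent.

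\subsection{Ratios Between $3/2$ and $2$}

Let $3/2<k<2$. Take agents $0,1,2,3,4$ with weights $10^4,5,4,4,19$. Let $C$ be a set of six common goods. Let $P$ consist of one private good for agent $2$ and one for agent $3$. For $S\subseteq C\cup P$, let $I(l,S)$ be the instance with the goods $S$ and the first $l$ plain goods of a fixed sequence.

\begin{table}[ht]
\centering
\caption{The bundle sizes forced in $I(l,S)$.}\label{tab: sizes}
\begin{tabular}{c c c c c}
\hline
$l$ & $c_1$ & $c_2$ & $c_3$ & $c_4$\\
\hline
$2050$ & $2$ & $1$ & $1$ & $4$\\
$2550$ & $2$ & $2$ & $2$ & $5$\\
$4050$ & $3$ & $2$ & $2$ & $8$\\
\hline
\end{tabular}
\end{table}

\begin{claim}\label{claim: sizes}
For each row of Table \ref{tab: sizes} and each $S$, agent $i\in\{1,2,3,4\}$ receives exactly $c_i$ goods in $I(l,S)$. Moreover, every good in $S$ is large for its holder.
\end{claim}
\begin{proof}
In every row,
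\[ c_i-1<\frac{w_i(l-16)}{10^4}<\frac{w_i(l+8)}{10^4}<c_i . \]
Agent $0$ has utility at most $l+8$ and is WEFX toward $i$, so $|X_i|\le c_i$.

We use induction on $|S|$. If $S=\emptyset$, agent $0$ holds at least $l-15$ goods. Since $i$ is WEFX toward her, $|X_i|>c_i-1$.

Now add one good to $S$. The total utility of agents $1$ to $4$ is their number of goods plus $k-1$ for each good that is large for its holder. The second part rises by at most $k-1<1$, and the total does not fall. So their number of goods does not fall, and $|X_i|=c_i$ still holds.

All of $S$ can be matched to agents who find it large, within the capacities $c_i$. If the allocation did not do this, an augmenting path would give one agent an extra large good and nobody fewer. Refilling the bundles to their present sizes would then contradict PO.
\end{proof}

We apply Claim \ref{claim: sizes} to four instances.
\begin{enumerate}
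\item In $I(2050,C\cup P)$, the eight goods of $C\cup P$ fill the bundles of agents $1$ to $4$. Hence $u_1=2k$.
\item In $I(2550,C\cup P)$, resource-monotonicity gives $u_1\ge2k$, so agent $1$ holds two common goods. Agent $4$ holds at most four, and $u_4\le4k+1$.
\item In $I(2550,C)$, resource-monotonicity gives $u_4\le4k+1$, so agent $4$ again holds at most four common goods. Agents $2$ and $3$ hold two goods each. Neither holds a common good, because $(4k+1)/19<k/4$ and agent $4$ is WEFX toward them. Hence agent $1$ holds two common goods, and $u_1=2k$.
\item In $I(4050,C)$, agent $1$ has three goods and $u_1\ge2k>3$, so she holds a common good. After removing another of her goods, her bundle is worth at least $k+1$ to agents $2$, $3$ and $4$. Since $k>3/2$, WEFX gives
\[ u_2,u_3\ge\tfrac45(k+1)>2\qquad\text{and}\qquad u_4\ge\tfrac{19}5(k+1)>3k+5 . \]
So agents $2$ and $3$ each hold a common good, and agent $4$ has at least four among her eight goods.
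\end{enumerate}
The last instance would need seven common goods, but it has only six. This is a contradiction.

\subsection{Non-integer Ratios Above $2$}

Let $k>2$ be a non-integer, and write $K=\lfloor k\rfloor\ge2$ and $f=k-K>0$. An agent who gains a large good can give up at most $K$ small goods in return, so her utility rises by at least $f$. We force these gains to accumulate until they exceed the cap on some agent's bundle.

\paragraph{Retiring Agents.} An agent who is offered enough private goods stops competing for the other goods. This lets us simulate the departure of agents using resource-monotonicity alone.

Fix a finite set $N$ of weighted agents, not containing agent $0$, and a number $H_{\max}$. Put $c_i=\lfloor w_i\rfloor+1$. In the next lemma, a good is \emph{heavy} if it is worth $k$ to all agents in $A$, and \emph{light} if it is worth $1$ to all of them.

\begin{lemma}\label{lem: retire}
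For each nonempty $A\subseteq N$ and each integer $H$ with $|A|\le H\le H_{\max}$, there is an allocation $X(A,H)$ to $A$ of at most $H$ heavy goods and some light goods, with the following properties.
\begin{enumerate}
\item It is WEFX among $A$, and each $i\in A$ has at most $c_i$ goods and utility $u_i(A,H)\ge\lceil w_i\rceil$.
\item If $i\in A'\subseteq A$ and $H\le H'$, then $u_i(A,H)\le u_i(A',H')$.
\item If $X(A,H)$ contains a light good, then it contains $H$ heavy goods. In this case it is the last term of a sequence of WEFX allocations to $A$ in which each $i$ has at most $c_i$ goods. The first term consists of $H$ heavy goods and nothing else. At each step, every agent's utility rises by an amount in $[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Add agent $0$ with a large integer weight $D$. Fix a sequence of $H_{\max}$ common goods, a sequence of $D$ plain goods, and $c_i+1$ private goods for each $i\in N$. Call the agents in $N\setminus A$ \emph{retired}. For $0\le l\le D$, let $I(A,H,l)$ have the agents $N\cup\{0\}$, the first $H$ common goods, the first $l$ plain goods, and the private goods of the retired agents. For $A$, the common goods are heavy and all other goods are light. Let $X(A,H)$ consist of the bundles of $A$ in $I(A,H,D)$. Property 2 is then resource-monotonicity.

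Let $E$ be the total number of common and private goods, which does not depend on $D$. Since agent $0$ is WEFX toward $i$, we have $|X_i|\le1+w_i(l+E)/D$. For large $D$, this gives $|X_i|\le c_i$ always, and $|X_i|\le1$ when $l=0$.

If only the $D$ plain goods are present, agent $0$ holds at least $D-\sum_jc_j$ of them. Then WEFX gives $u_i\ge w_i(D-\sum_jc_j-1)/D>\lceil w_i\rceil-1$ for large $D$. Here $u_i$ is an integer, so $u_i\ge\lceil w_i\rceil$. Resource-monotonicity now gives property 1.

For property 3, we draw two conclusions from PO in $I(A,H,l)$. A retired agent $r$ holds at most $c_r$ goods, so one of her private goods $g_r$ is held by another agent $q$.
\begin{itemize}
\item Agent $r$ holds only goods that are large for her. Otherwise she could give $q$ a small good in exchange for $g_r$.
\item If some $i\in A$ holds a light good $e$, then $A$ holds every common good. Indeed, if agent $0$ held a common good $g$, then $i$ could swap $e$ for it. If a retired agent $r$ held $g$, we could give $g$ to $i$, give $g_r$ to $r$, and give $e$ to $q$. When $q=i$, we simply swap $g$ and $g_r$.
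\end{itemize}

Let $n_l$ be the number of goods held by $A$ in $I(A,H,l)$. Each agent outside $A$ has utility proportional to the size of her bundle, so her bundle does not shrink as $l$ grows. Hence $n_{l+1}\le n_l+1$. By the second conclusion, $A$ holds a light good exactly when $n_l>H$. Also $n_0\le|A|\le H$.

Suppose $n_D>H$, and let $l^*$ be the last index with $n_{l^*}\le H$. Then $n_{l^*}=H$, and at $l^*$ the agents in $A$ hold exactly the heavy goods. For $l\ge l^*$, their total utility is $kH+n_l-H$, which rises by at most $1$ per step. No agent's utility falls, so none rises by more than $1$.
\end{proof}

We record three simple consequences. An allocation to $A$ has \emph{level at least $\lambda$} if $u_i\ge\lambda w_i$ for all $i\in A$. For $y>0$, let $H(A,y)=\sum_{i\in A}\lceil w_iy\rceil$.

\begin{observation}\label{obs: tools}
The following hold for WEFX allocations of heavy and light goods to $A$.
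\begin{enumerate}
\item If the bundle of $j$ is worth at least $\lambda w_j$ after the removal of some good, then the level is at least $\lambda$.
\item Suppose there are $H$ heavy goods and no light goods. If $H\ge H(A,y)$, each $i$ holds at least $\lceil w_iy\rceil$ goods. If $H\le H(A,y)$, each $i$ holds at most $\lceil w_iy\rceil$.
\item In the sequence of Lemma \ref{lem: retire}, an agent who starts with $h$ heavy goods and has $c_i\le h+K-1$ holds exactly $h$ heavy goods throughout.
\end{enumerate}
\end{observation}
\begin{proof}
\begin{enumerate}
\item All agents in $A$ have the same valuation, so this is the WEFX condition.
\item Otherwise some $i$ has fewer than $\lceil w_iy\rceil$ goods and some $j$ has more than $\lceil w_jy\rceil$. Then $|X_i|/w_i<y\le(|X_j|-1)/w_j$, which violates WEFX.
\item With fewer than $h$ heavy goods, her utility is at most $c_i+(k-1)(h-1)\le kh+K-k<kh$. This is below her starting utility. With exactly $h$, it is at most $kh+K-1<k(h+1)-1$, so she cannot reach $h+1$ heavy goods in one step. \qedhere
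\end{enumerate}
\end{proof}

\paragraph{The Construction.} There are two kinds of groups. In stage $r$, we add heavy goods until the group $Z_r$ forces the level up. We then retire $Z_r$, and the group $J_r$ absorbs the heavy goods that are released. The members of $J_r$ have such small caps that they cannot pass these goods on later.

Agents in $Z_r$ have weight $\omega_r$, and agents in $J_r$ have weight $\pi_r$. Set $\pi_0=K+1/2$. Choose $\pi_1\in(\pi_0/2,K)$ and $\omega_0\in(K,\pi_0)$ so close to $K$ that
\begin{equation}\label{eq: start}
\frac{k\pi_1}{\omega_0}+f\Big(1-\frac{\pi_1}{\pi_0}\Big)>k .
\end{equation}
Let $\lambda_0=k/\omega_0$. Given a positive integer $s$ and reals $\sigma\in(1,2)$ and $\delta\in(0,1)$, define for $r\ge1$
\[ \pi_r=\frac{\pi_1}{\sigma^{r-1}},\qquad \omega_r=(s+\delta)\pi_r,\qquad \lambda_r=\frac{k(s+1)}{\omega_r},\qquad b_r=\Big\lfloor\frac{\omega_r}{\pi_{r-1}}\Big\rfloor+1 . \]
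Note that $1<\pi_{r-1}/\pi_r<2$ and $b_r\le s+1$. We choose $s$, $\sigma$ and $\delta$ so that, for all $r\ge1$,
\begin{equation}\label{eq: epsilon}
\varepsilon_r:=\omega_r\lambda_{r-1}-kb_r-K(s+1-b_r)>0 .
\end{equation}
To see that this is possible, write $\varepsilon_r=\omega_r\lambda_{r-1}-k(s+1)+f(s+1-b_r)$. As $s\to\infty$, the ratio $\varepsilon_1/s$ tends, uniformly in $\delta$, to the left side of \eqref{eq: start} minus $k$. Fix $s$ so that $\varepsilon_1>0$ for every $\delta$. Next choose $\sigma$ with $k(s+1)(1-1/\sigma)<f$, and then $\delta$ with $(s+\delta)/\sigma<s$. For $r\ge2$ we have $b_r\le s$ and $\omega_r\lambda_{r-1}=k(s+1)/\sigma$, so $\varepsilon_r>0$.

The numbers $\lambda_1,\lambda_2,\ldots$ grow geometrically. Fix $R\ge1$ with $\lambda_R>2k$. Let $N$ consist of groups $Z_0,\ldots,Z_R$, groups $J_0,\ldots,J_R$, and a group $Z_{R+1}$ containing one agent of weight $1$. Write $z_r=|Z_r|$ and $Z_{>r}=\bigcup_{q>r}Z_q$.

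We choose $z_R,z_{R-1},\ldots,z_0$ in this order. Each is sufficiently large in terms of the weights and the sizes already chosen. We then set
\[ |J_0|=z_0\qquad\text{and}\qquad |J_r|=(s+1)z_r+2|J_{r-1}|\quad(r\ge1). \]

Let $A_0=N$, $A_1=A_0\setminus Z_0$, and $A_{r+1}=A_r\setminus(Z_r\cup J_{r-1})$ for $r\ge1$. Define $H_r^+=H(A_r,1/\pi_r)$. For $r\ge1$, define
\[ H_r^-=\sum_{i\in A_r}\big(\lfloor w_i/\pi_{r-1}\rfloor+1\big), \]
which equals $H(A_r,y)$ for $y$ slightly above $1/\pi_{r-1}$. Then
\begin{equation}\label{eq: order}
H_{r-1}^+\le H_r^-\le H_r^+ .
\end{equation}
For the first inequality, the agents in $A_{r-1}\setminus A_r$ contribute exactly $|J_{r-1}|$ to $H_{r-1}^+$. Each agent in $J_{r-1}$ contributes $2$ to $H_r^-$ but only $1$ to $H_{r-1}^+$, and no other term decreases. Apply Lemma \ref{lem: retire} with $H_{\max}=H_R^+$.

\begin{claim}\label{claim: level}
For $r=0,\ldots,R$, the allocation $X(A_r,H_r^+)$ has level at least $\lambda_r$.
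\end{claim}

For $r=R$, the claim gives the agent of weight $1$ utility above $2k$, although she holds at most two goods. This contradiction completes the proof of Theorem \ref{thm: counterexample}. It remains to prove the claim.

\begin{proof}[Proof of Claim \ref{claim: level}]
We use induction on $r$.

\emph{The base case.} Each agent in $Z_0$ has utility at least $K+1>k$, so she holds at least two goods. If one of these agents holds a heavy good, the level is at least $k/\omega_0=\lambda_0$ by Observation \ref{obs: tools}. Suppose instead that they hold only light goods, and consider the sequence from Lemma \ref{lem: retire}.

By Observation \ref{obs: tools}, the first term gives one heavy good to each agent in $Z_0$ and in every $J_q$. For $q\ge1$, the agents in $J_q$ have $c_i\le K$, so each keeps exactly one.

Suppose that an agent in $J_0$ reaches two or more heavy goods. Just before this first happens, she has at most one heavy good, at most $K+1$ goods, and utility at least $2k-1$. Since $2k-1$ exceeds both $K+1$ and $k+K-1$, she then holds one heavy good and $K$ light goods. At that step, and hence at the end, the level is at least
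\[ \frac{k+K-1}{\pi_0}\ge\frac{k+1}{K+1/2}\ge\frac kK>\lambda_0 . \]

Otherwise, the groups $J_q$ end with no more heavy goods than they started with, and $Z_0$ ends with none. So $Z_{>0}$ holds at least $z_0$ heavy goods. This exceeds $\sum_{i\in Z_{>0}}c_i$ when $z_0$ is large, which is impossible.

\emph{The inductive step.} Let $r\ge1$ and $G=Z_r\cup Z_{>r}$. Here $O(1)$ denotes a quantity whose absolute value is bounded in terms of $k$, the weights and $z_{r+1},\ldots,z_{R+1}$ only.

Let $H_r^-\le H\le H_r^+$, and suppose that $X(A_r,H)$ contains a light good. The first term of its sequence gives two heavy goods to each agent in $J_{r-1}$, and one to each agent in $J_q$ for $q\ge r$. Their caps are at most $K+1$ and $K$ respectively, so these numbers never change, by Observation \ref{obs: tools}. Thus $G$ holds exactly
\[ \eta(H)=H-2|J_{r-1}|-\sum_{q\ge r}|J_q| \]
heavy goods. From the definitions, $\eta(H_r^-)=b_rz_r+O(1)$ and $\eta(H_r^+)=(s+1)z_r+O(1)$. Let $\ell(H)$ be the number of light goods that $G$ holds in $X(A_r,H)$.

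By \eqref{eq: order}, Lemma \ref{lem: retire} and the inductive hypothesis, $X(A_r,H_r^-)$ has level at least $\lambda_{r-1}$. By \eqref{eq: epsilon}, each agent in $Z_r$ then has utility above $kb_r$. Without light goods she would hold at most $b_r$ goods, by Observation \ref{obs: tools}. So the allocation contains a light good, and
\[ \ell(H_r^-)\ge z_r\omega_r\lambda_{r-1}-k\,\eta(H_r^-)=z_r(\omega_r\lambda_{r-1}-kb_r)-O(1). \]

Now increase $H$ one unit at a time. If $\ell(H)>K$, the total utility of $A_r$ is at least $kH+K+1>k(H+1)$. It does not fall, so $X(A_r,H+1)$ also contains a light good. Hence $G$ gains exactly one heavy good. Its utility does not fall, so $\ell(H+1)\ge\ell(H)-k$. By integrality, $\ell(H+1)\ge\ell(H)-K$.

There are $(s+1-b_r)z_r+O(1)$ such steps. For large $z_r$, induction on $H$ and \eqref{eq: epsilon} therefore give
\begin{equation}\label{eq: many light}
\ell(H)\ge\varepsilon_rz_r-O(1)>K\qquad\text{for all } H_r^-\le H\le H_r^+ .
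\end{equation}

Finally, consider $X(A_r,H_r^+)$. If some agent in $Z_r$ holds $s+1$ heavy goods and at least one other good, the level is at least $k(s+1)/\omega_r=\lambda_r$, as required. Suppose not. Then each agent in $Z_r$ holds at most $s+1$ heavy goods, and at most $s$ if she also holds a light good. The groups $Z_{>r}$ hold $O(1)$ goods, so $Z_r$ holds $(s+1)z_r-O(1)$ heavy goods. Hence only $O(1)$ agents in $Z_r$ hold light goods. Their bundles are capped, so $\ell(H_r^+)=O(1)$. This contradicts \eqref{eq: many light} when $z_r$ is large.
\end{proof}

\end{document}
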